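# The Price of Limited Channel Information in Multi-Hop Networks with Buffers

Claude

*Autonomous unpublished manuscript*

*Abstract*—Yang, Haenggi and Xiao proposed two schemes for splitting a file over the parallel channels of a buffered relay line. Nodes know the capacities of their own hop in one scheme, and of all downstream hops in the other. We determine, up to absolute constants, the best worst-case ratio to the minimum latency that any scheme can attain with such information. We consider $N$ hops with fixed capacities and one allocation vector per hop. Each hop has two or more channels, whose capacities differ by a factor of at most $\kappa$. The best ratio is $\Theta(\min\{N,\sqrt\kappa\})$ with local information and $\Theta(\min\{\sqrt N,\kappa^{1/3}\})$ with full downstream information. For $N\ge\kappa$, we obtain the best ratio for every look-ahead of $w$ hops, with and without knowledge of the upstream hops, including its logarithmic factors. The ratio can be kept bounded as $\kappa$ grows exactly when the upstream hops are known and $w=\Omega(\kappa)$. Explicit water-filling schemes attain all the bounds.

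## I. INTRODUCTION

### A. Background and Motivation

A store-and-forward relay with several outgoing channels has two conflicting aims. Loading the channels in proportion to their capacities empties its buffer fastest. Loading them more evenly takes longer, but produces smaller fractions, which cross the later hops more quickly. The right compromise depends on capacities elsewhere in the network, and these are costly to collect.

Yang, Haenggi and Xiao [1] studied this network under a local scheme $\mathcal M_{\rm local}$, in which a node knows its outgoing hop, and a global scheme $\mathcal M_{\rm global}$, in which it knows all hops up to the destination. They weighed the gain of the second scheme against the number of capacities that the nodes must know. Comparing two particular schemes leaves open how far either can be improved without further information. It also leaves open how much information suffices for nearly minimum latency.

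### B. Related Works

The closest work is [1], whose model we use. A companion article [2] applies traffic allocation to heterogeneous cellular networks and lists the overhead of collecting channel information as an open challenge. Fragment sizes for fully known pipelines have been optimized in networking [3], lot streaming [4] and divisible load theory [5]. In [5], a piecewise optimization on a linear network was shown to miss the global optimum. We observe a similar effect in Sec. V.

Measuring the value of information by a worst-case ratio goes back to Papadimitriou and Yannakakis [6]. Trade-offs between locality and performance are known for covering and packing programs [7] and for buffer space in packet forwarding (see [8] and its references). From this literature we take the method of comparing instances that a node cannot distinguish. Our Lemma 1 is an estimate of the "congestion plus dilation" type [9]. We know of no earlier lower bound on the cost of limited information in the model of [1].

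### C. Objective and Contributions

We seek the best worst-case latency ratio over $N$-hop networks with at least two channels per hop and within-hop capacity ratios at most $\kappa$.

- For the information used by $\mathcal M_{\rm local}$ and $\mathcal M_{\rm global}$, the best ratios are $\Theta(\min\{N,\sqrt\kappa\})$ and $\Theta(\min\{\sqrt N,\kappa^{1/3}\})$. The two schemes themselves have ratios $\Theta(\min\{N,\kappa\})$ and $\Omega(\min\{N,\sqrt{\kappa N}\})$.
- For $N\ge\kappa$, we give matching upper and lower bounds for every look-ahead, with and without upstream information.
- With upstream information, the lower bounds also cover randomized nodes that split every fraction differently.
- The tight lower bounds use hops with many channels. For $N\ge\kappa$, they persist within a factor $O(\ln^2\kappa)$ when every hop has exactly two channels.

## II. SYSTEM MODEL AND PROBLEM FORMULATION

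### A. System Model

Unlike [1], we number the hops from the source. Node $h$ transmits over hop $h\in[N]\triangleq\{1,\dots,N\}$, which has capacities $C_{h,1}\ge\dots\ge C_{h,m_h}>0$. For $\kappa\ge2$, the class $\mathcal N(N,\kappa)$ consists of all networks with $m_h\ge2$ and $C_{h,1}\le\kappa C_{h,m_h}$ for every $h$. Capacities in different hops are unrelated.

The source holds a file of size 1. An allocation assigns a probability vector $\underline\alpha_h$ to each hop. Nodes are full-duplex and serve completely received fractions one at a time, in order of arrival, with any fixed rule for ties. Node $h$ cuts a fraction of size $x$ into pieces of sizes $x\alpha_{h,k}$ and starts sending them together. Piece $k$, if nonempty, reaches the next node as a separate fraction after time $x\alpha_{h,k}/C_{h,k}$. The service ends when all pieces have arrived.

The latency $\tau$ is the time at which the destination has the whole file, and $\tau^*$ is its infimum over all allocations. We write

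$$b_h\triangleq\Big(\sum_k C_{h,k}\Big)^{-1},\qquad s_h\triangleq\max_k\frac{\alpha_{h,k}}{C_{h,k}},\qquad p_h\triangleq\max_k\alpha_{h,k},$$

$$X_h\triangleq p_1\cdots p_h,\qquad \ell_h\triangleq\frac{X_h}{C_{h,1}},\qquad B\triangleq\max_h s_h,\qquad P\triangleq\sum_h\ell_h,$$

with $X_0=1$. Thus $s_h\ge b_h$ is the service time per unit of data, and $X_h$ is the size of the largest piece on hop $h$.

### B. Problem Formulation

Fix an integer look-ahead $w\ge1$, and let $h^+\triangleq\min\{h+w-1,N\}$.

**Definition 1** (Scheme). *A scheme chooses each $\underline\alpha_h$ as a function of $N,\kappa,w,h$ and the capacity vectors of the hops visible to node $h$. In a scheme of type D (downstream only), hops $h,\dots,h^+$ are visible. In a scheme of type U (upstream included), hops $1,\dots,h^+$ are visible.*

The schemes $\mathcal M_{\rm local}$ and $\mathcal M_{\rm global}$ are of type D, with $w=1$ and $w=N$ respectively. Type U describes a system in which upstream capacities travel with the data.

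**Definition 2** (Latency Ratio). *The ratio of a scheme is the supremum of $\tau/\tau^*$ over $\mathcal N(N,\kappa)$. Its infimum over schemes of type D is $\rho_{\rm D}$, and its infimum over schemes of type U is $\rho_{\rm U}$.*

Clearly $1\le\rho_{\rm U}\le\rho_{\rm D}$. Our results involve the functions

$$F\triangleq\kappa^{1/3}+\sqrt\kappa\,\frac{\ln(2+z)}{1+z},\qquad z\triangleq\frac{w\ln\kappa}{\sqrt\kappa},\tag{1}$$

$$G\triangleq\min\Big\{\sqrt\kappa,\ \Big(\frac{y^2}{\ln y}\Big)^{1/3}\Big\},\qquad y\triangleq2+\frac\kappa w.\tag{2}$$

All implied constants are absolute. We have not optimized them.

## III. TRAFFIC ALLOCATION WITH LIMITED LOOK-AHEAD

In this section, we first reduce the latency to the quantities $B$ and $P$, and then construct the schemes.

### A. Latency of a Given Allocation

**Lemma 1.** *Every allocation has $\tau\ge\max\{B,P\}$. If $\alpha_{h,1}=p_h$ for all $h$, then $\tau\le2B+P$.*

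*Proof.* See Appendix A. □

Given a *budget* $\sigma\ge b_h$, the *capped allocation* on hop $h$ is

$$\alpha_{h,k}=\min\{p,\sigma C_{h,k}\},$$

where $p$ is the least number for which these entries sum to 1.

**Lemma 2.** *The capped allocation exists, has $\alpha_{h,1}=p_h\le b_hC_{h,1}$, and minimizes $p_h$ subject to $s_h\le\sigma$. Moreover,*

$$1-p_h\ge\min\Big\{p_h,\frac{\sigma C_{h,1}}\kappa\Big\},\qquad \frac1{p_h}\ge1+\min\Big\{1,\frac\sigma{\kappa b_h}\Big\}.\tag{3}$$

*Proof.* The function $\Phi(p)=\sum_k\min\{p,\sigma C_{h,k}\}$ is continuous and nondecreasing. It has $\Phi(0)=0$ and $\Phi(b_hC_{h,1})\ge\sum_kb_hC_{h,k}=1$. Hence $p$ exists and $p\le b_hC_{h,1}\le\sigma C_{h,1}$, so $\alpha_{h,1}=p$.

Any vector with $s_h\le\sigma$ and largest entry $p'$ has $\Phi(p')\ge1$, so $p'\ge p$. The first inequality in (3) follows from $1-p\ge\alpha_{h,2}$. The second follows from the first and $C_{h,1}\ge p/b_h$. □

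For the first $j$ hops, define

$$T_j\triangleq\min_{\underline\alpha_1,\dots,\underline\alpha_j}\max\Big\{\max_{h\le j}s_h,\ \sum_{h\le j}\ell_h\Big\},\qquad T\triangleq T_N.\tag{4}$$

The sequence $T_j$ is nondecreasing, and $T_j\ge\max_{h\le j}b_h$. By Lemma 2, $T_j$ can be computed by bisection on a common budget.

**Lemma 3.**

*(a) If hops $1,\dots,j$ are capped with budgets at least $T_j$, then $\sum_{h\le j}\ell_h\le T_j$. Consequently, $T\le\tau^*\le3T$.*

*(b) If every hop $h$ is capped with budget at least $Rb_h$, where $1\le R\le\kappa$, then $\ell_h\le b_hX_{h-1}$ and, for every $t\in[N]$,*

$$\sum_{h\ge t}X_{h-1}\le\Lambda X_{t-1},\qquad\Lambda\triangleq\min\{N,2\kappa/R\}.$$

*Proof.* In (a), Lemma 2 shows that each $p_h$ is at most its value in a minimizer of (4). The bounds on $\tau^*$ follow from Lemma 1, using the common budget $T$ for the upper bound. In (b), Lemma 2 gives $p_h\le b_hC_{h,1}$ and $p_h\le(1+R/\kappa)^{-1}$. The resulting geometric series has sum $1+\kappa/R\le2\kappa/R$. □

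### B. The Two Schemes

Node $h$ can compute the following lower bound on the minimum latency:

$$V_h\triangleq\begin{cases}\max\{b_h,\dots,b_{h^+}\},&\text{type D},\\ T_{h^+},&\text{type U}.\end{cases}\tag{5}$$

For $1\le R\le\kappa$, the scheme $\mathcal M(R)$ uses the capped allocation with budget $\sigma_h=RV_h$. Since $b_h\le V_h\le T$, Lemmas 1 and 3 give

$$\tau/\tau^*\le2R+P/T.\tag{6}$$

**Theorem 1.** *On $\mathcal N(N,\kappa)$, the schemes $\mathcal M(R)$, with $R$ depending only on $(N,\kappa,w)$, achieve the following bounds.*

*(a) $\rho_{\rm U}\le\rho_{\rm D}\le\min\{N+2,4\sqrt\kappa\}$ for every $w$.*

*(b) $\rho_{\rm D}\le4\min\{\sqrt N,\kappa^{1/3}\}+1$ for $w\ge N$.*

*(c) $\rho_{\rm D}=O(F)$ for every $w$.*

*(d) $\rho_{\rm U}=O(G)$ for every $w$.*

*Proof.* See Appendix B. □

## IV. LOWER BOUNDS FOR ARBITRARY SCHEMES

### A. A Constraint on Every Node

We first show that no scheme with a small ratio can spend much more than $\mathcal M(R)$ does on splitting.

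**Lemma 4.** *A scheme with ratio $\rho$ satisfies $s_h\le3\rho V_h$ on every network in $\mathcal N(N,\kappa)$, for all $h\ge2$. Hence*

$$1-p_h\le1-\alpha_{h,1}\le3\rho V_h\sum_{k\ge2}C_{h,k}.\tag{7}$$

*Proof.* We alter only hops invisible to node $h$. This preserves $\underline\alpha_h$, and the altered network has $s_h\le\tau\le\rho\tau^*$. Let $Z\to\infty$ through the integers.

For type D, give hop 1 $Z$ channels of capacity $Z$, and every other invisible hop two channels of capacity $Z$. The proportional allocation $\alpha_{g,k}=b_gC_{g,k}$ has $X_1=1/Z$, $B\to V_h$ and $P\to0$. By Lemma 1, $\tau^*\le2V_h+o(1)$.

For type U, give every hop after $h^+$ two channels of capacity $Z$. Then $T\le V_h+o(1)$, so $\tau^*\le3V_h+o(1)$. □

### B. Two Families of Networks

We use three building blocks.

- A *gate* with parameters $(M,H)$ has one channel of capacity 1 and $H$ weak channels of capacity $1/(HM)$. It is admissible when $HM\le\kappa$. An even split over the weak channels has $s_h=M$ and $p_h=1/H$.
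- A *lopsided hop of weight $\lambda$* has capacities $1/\lambda$ and $1/(\kappa\lambda)$.
- A *padding hop* has two channels of capacity $N$. We append such hops to reach length $N$.

In both families, a good allocation pays for splitting at the gate, whereas Lemma 4 prevents a scheme from doing so.

**Lemma 5** (Flat Network). *Let $M\ge2$ be an integer with $M^3\le\kappa$ and $M^2+2\le N$. Then $\rho_{\rm D}\ge M/12$ for every $w$.*

*Proof.* Put $H=M^2$. Take a hop with two unit channels, a gate, $H$ lopsided hops of weight 1, and padding. Split evenly on hop 1 and over the weak channels of the gate, and use channel 1 elsewhere. This gives $B=M$ and $P\le2$, so $\tau^*\le3M$.

Suppose a scheme has ratio $\rho\le M/12$. Here $V_h\le1$ for all $h$. By (7), $1-p_h$ is at most $1/4$ at the gate and at most $M/(4\kappa)\le1/(4H)$ on each lopsided hop. As $p_1\ge1/2$, every lopsided hop has $X_h\ge1/4$. Therefore $\tau\ge M^2/4$ and $\rho\ge M/12$. □

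With a finite look-ahead, a slow part of the network can be hidden from the gate. An abrupt slowdown would give the nodes just before it large budgets relative to their own service times. We therefore lower the capacities in steps.

**Lemma 6** (Staircase Network). *Let $A\ge1$ and $M\ge2$ be powers of two, and let $q\ge2$ and $H\ge1$ be integers. Put $u=w-1$, $L=\log_2(AM)$ and $E=uLAM/\kappa$. Assume*

$$HM\le\kappa,\qquad AM\le\kappa,\qquad u\le H,\qquad2+uL+H\le N.\tag{8}$$

*Then*

$$\rho_{\rm D}\ge\min\Big\{\frac M{36},\ \frac{He^{-E}}{12q}\Big\}.$$

*If also $u\le qA$, the same bound holds for $\rho_{\rm U}$.*

*Proof.* The network consists of the following parts, in order:

1. a hop with $q$ unit channels;
2. a gate with parameters $(M,H)$;
3. $L$ steps of $u$ lopsided hops each, with weights $1/A,2/A,4/A,\dots,M/2$;
4. a tail of $H$ lopsided hops of weight $M$;
5. padding.

Split evenly on hop 1 and over the weak channels of the gate, and use channel 1 elsewhere. Then $B=M$ and

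$$P\le\frac1q+\frac{2+uM+HM}{qH}\le2M.$$

Thus $T\le2M$ and $\tau^*\le6M$.

We claim that

$$V_h\le\begin{cases}3&\text{at the gate},\\6A\lambda&\text{in the step of weight }\lambda,\\2M&\text{in the tail}.\end{cases}\tag{9}$$

The last case follows from $V_h\le T$. The look-ahead of the gate does not pass the first step. That of a step does not pass the next step, where the first $u$ hops of the tail count as a step of weight $M$. This proves (9) for type D.

For type U, split evenly on hop 1 and use only channel 1 afterwards. This gives $T_2\le1$. A prefix ending in the step of weight $\lambda$ has $\max s_h\le\max\{1,\lambda\}$ and $\sum\ell_h\le(2+2u\lambda)/q$. Since $u\le qA$ and $A\lambda\ge1$, it has $T_j\le3A\lambda$. This proves (9).

Now suppose that a scheme has ratio $\rho\le M/36$. By (7) and (9),

$$1-\alpha_{h,1}\le\begin{cases}1/4&\text{at the gate},\\AM/(2\kappa)&\text{in the steps},\\1/(6H)&\text{in the tail}.\end{cases}\tag{10}$$

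We have $p_1\ge1/q$, and $1-x\ge e^{-2x}$ for $0\le x\le1/2$. Hence every tail hop has

$$X_h\ge\frac1q\cdot\frac34\cdot e^{-E}\cdot\frac56\ge\frac{e^{-E}}{2q}.$$

By Lemma 1, $\tau\ge HMe^{-E}/(2q)$. Dividing by $6M$ completes the proof. □

### C. Optimality of the Schemes

**Theorem 2.** *On $\mathcal N(N,\kappa)$, the following bounds hold.*

*(a) $\rho_{\rm D}\ge\rho_{\rm U}=\Omega(\min\{N,\sqrt\kappa\})$ for $w=1$.*

*(b) $\rho_{\rm D}=\Omega(\min\{\sqrt N,\kappa^{1/3}\})$ for every $w$.*

*(c) $\rho_{\rm D}=\Omega(F)$ for every $w$, if $N\ge\kappa$.*

*(d) $\rho_{\rm U}=\Omega(G)$ for every $w$, if $N\ge\kappa$.*

*Proof.* See Appendix C. □

Call a scheme of type U *adaptive* if a node may choose a new vector for every fraction. The choice may be random, and may depend on the visible capacities and on the arrivals so far. The ratio of such a scheme is $\sup\mathbb E[\tau]/\tau^*$, with $\tau^*$ as before.

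**Corollary 1.** *Parts (a) and (d) of Theorem 2 hold for adaptive schemes.*

*Proof.* Let $\alpha_{h,k}$ now denote the expected total volume sent on channel $k$ of hop $h$, so that $\mathbb E[\tau]\ge s_h$. Altering the hops after $h^+$ does not affect nodes $1,\dots,h$. Hence the bounds on $s_h$ and $1-\alpha_{h,1}$ in Lemma 4 remain valid, and (10) holds if $\rho\le M/36$.

The parameters used for (a) and (d) in Appendix C satisfy $E\le1$ and $H/q\ge M/2$. Consider the data that uses channel 1 on every hop from the gate to the end of the tail. Its expected volume is at least $1-1/4-E/2-1/6\ge1/12$. It leaves the tail in at most $q$ fractions, one for each piece sent by the source. Following the largest of these gives $\mathbb E[\tau]\ge HM/(12q)$, so $\rho\ge M/144$. □

We make no such claim for type D, since the sizes of arriving fractions carry upstream information.

The exponents in Theorem 2(c) and (d) do not depend on having many channels in a hop.

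**Proposition 1.** *Let $N\ge\kappa$, and restrict $\mathcal N(N,\kappa)$ to networks with exactly two channels per hop. The best ratios of types D and U are then $\Omega(F/\ln^2\kappa)$ and $\Omega(G/\ln^2\kappa)$, respectively.*

*Proof.* See Appendix D. □

## V. GAIN-COMPLEXITY TRADE-OFF

### A. The Value of Look-Ahead

For $N\ge\kappa$, Theorems 1 and 2 give $\rho_{\rm D}=\Theta(F)$ and $\rho_{\rm U}=\Theta(G)$. With $w=\lceil\kappa^a\rceil$ and $\kappa\to\infty$, the ratios are as follows, up to logarithmic factors.

| Look-ahead exponent | Type D | Type U |
|---|---|---|
| $0\le a\le1/4$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| $1/4\le a\le1/2$ | $\kappa^{1/2}$ | $\kappa^{2(1-a)/3}$ |
| $1/2\le a\le2/3$ | $\kappa^{1-a}$ | $\kappa^{2(1-a)/3}$ |
| $2/3\le a\le1$ | $\kappa^{1/3}$ | $\kappa^{2(1-a)/3}$ |
| $a\ge1$ | $\kappa^{1/3}$ | $1$ |

For type D, a look-ahead of $\sqrt\kappa/\ln\kappa$ hops improves on local information by only a constant factor. A look-ahead of $\lceil\kappa^{2/3}\rceil$ hops is within a constant factor of full downstream information.

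The complexity measure of [1] counts the capacities known to each node, summed over the nodes. With $m$ channels per hop, the $O(\kappa^{1/3})$ guarantee thus costs at most $mN\lceil\kappa^{2/3}\rceil$, compared with $mN(N+1)/2$ for $\mathcal M_{\rm global}$.

### B. Comparison with Local and Global Allocation

**Proposition 2.** *On $\mathcal N(N,\kappa)$ with $N\ge2$, the ratio of $\mathcal M_{\rm local}$ is $\Theta(\min\{N,\kappa\})$. The ratio of the allocation $\mathcal M_{\rm global}$ in [1, Eq. (23)] is $\Omega(\min\{N,\sqrt{\kappa N}\})$.*

*Proof.* The scheme $\mathcal M_{\rm local}$ is the proportional allocation, which is $\mathcal M(1)$ of type D with $w=1$. By (6) and Lemma 3(b), its ratio is at most $2+\min\{N,2\kappa\}$.

For the converse, let $H=\min\{N-1,\lfloor\kappa\rfloor\}$. Give hop 1 one channel of capacity $H$ and $H$ unit channels. Append $H$ lopsided hops of weight 1 and padding. Splitting evenly over the $H$ unit channels, and then using channel 1, gives $T\le3$. The proportional allocation has $P\ge\frac H2(1+1/\kappa)^{-H}\ge H/(2e)$.

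For $\mathcal M_{\rm global}$, take a hop with $N$ unit channels followed by $N-1$ lopsided hops of weight 1. Here $T\le1$. Let $\gamma_h$ be the value of [1, Eq. (22)] for hops $h,\dots,N$, with $\gamma_{N+1}=0$. By [1, Eqs. (22), (23)], the channel $k$ listed last on hop $h$ satisfies

$$\gamma_h=\alpha_{h,k}\big(C_{h,k}^{-1}+\gamma_{h+1}\big).$$

Following the piece on that channel at every hop gives $\tau\ge\gamma_1$. On our network, the recursion reads

$$\gamma_1=\frac{\gamma_2}{1-(1+\gamma_2)^{-N}},\qquad\gamma_h=\gamma_{h+1}+\frac1{1+(1+\gamma_{h+1})/\kappa}\quad(h\ge2).$$

Thus $\gamma_1\ge\gamma_2\ge(N-1)/(2+\gamma_2/\kappa)$. It follows that $\tau\ge\min\{(N-1)/4,\sqrt{\kappa(N-1)/2}\}$. □

In particular, the expression in [1, Theorem 2] is not in general the minimum over all allocations. Its derivation replaces the downstream hops by one channel that carries one fraction at a time. In the network itself, different relays can work on different fractions simultaneously.

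## VI. CONCLUSIONS

We have determined, up to constants, the worst-case cost of local and of downstream information in buffered relay lines with at least two channels per hop. For $N\ge\kappa$, we have done so for every look-ahead. A water-filling rule makes the ratio bounded in the number of hops, even with local information. However, no scheme with the information of $\mathcal M_{\rm global}$ improves on the order $\kappa^{1/3}$ on long lines. A ratio bounded in $\kappa$ requires both upstream information and a look-ahead of order $\kappa$. These are worst-case statements for fixed capacities, and the corresponding average-case trade-off under fading is not addressed here.

## APPENDIX A
## PROOF OF LEMMA 1

Node $h$ is busy for a total time $s_h$, so $\tau\ge B$. Following a largest piece at every hop gives consecutive transmissions of durations at least $\ell_1,\dots,\ell_N$, so $\tau\ge P$.

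For the upper bound, define the *offset* of a fraction at a node as the total size of the fractions ahead of it in arrival order. Put

$$D_h=\sum_{g\le h}\big(\ell_g+B(X_{g-1}-X_g)\big).$$

We show by induction on $h$ that node $h$ starts serving a fraction with offset $a$ by time $aB+D_{h-1}$. This is clear at the source.

Consider such a fraction, of size $x\le X_{h-1}$. The pieces of earlier fractions reach the next node before its pieces do. Hence each of its pieces has an offset $a'\ge a$ there. There are two cases.

- A piece arriving no later than the piece on channel 1 arrives by $aB+D_{h-1}+\ell_h$.
- A piece arriving later has $a'\ge a+xp_h$. It arrives by $aB+D_{h-1}+xB\le a'B+D_{h-1}+BX_{h-1}(1-p_h)$.

In both cases, the piece arrives by $a'B+D_h$.

Next, proceed along the queue of node $h+1$. If the preceding fraction has offset $a''$ and starts by $a''B+D_h$, then it finishes by $a'B+D_h$, because $s_{h+1}\le B$. This completes the induction. The arrival bound for $h=N$ gives $\tau\le B+D_N\le2B+P$.

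## APPENDIX B
## PROOF OF THEOREM 1

*Part (a).* Lemma 3(b) gives $P\le\Lambda T$ for either type. Apply (6) with $R=1$ or $R=\sqrt\kappa$.

For parts (b) and (c), scale the capacities so that $T=1$, and let $g$ be the first hop with $RV_g<1$. By Lemma 3(a), the hops before $g$ contribute at most 1 to $P$. If there is no such $g$, then $P\le1$ and the bounds below hold trivially.

*Part (b).* Since $w\ge N$, every $h\ge g$ has $b_h<1/R$. Thus $P\le1+\Lambda/R$. For $R=\min\{\sqrt N,\kappa^{1/3}\}$ we have $\Lambda/R\le2R$, and (6) gives the claim.

*Part (c).* If $48F>\sqrt\kappa$, use (a). Otherwise put $R=48F\le\sqrt\kappa$. In this case (1) forces $z>1$, and hence $w\ge2$. Let

$$\theta=(w-1)R/\kappa,\qquad L=\lfloor\log_2R\rfloor+1.$$

Give a hop $h\ge g$ level 0 if $Rb_h<1$, and level $k\ge1$ if $2^{k-1}\le Rb_h<2^k$. No level exceeds $L$. For $k\ge1$, let $t_k$ be the first hop from $g$ onwards with level at least $k$, if there is one. Since $RV_g<1$, we have $t_k\ge g+w$. Put $W_k=\{t_k-w+1,\dots,t_k-1\}$.

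Suppose $h$ belongs to exactly $r\ge1$ of the sets $W_1,\dots,W_k$. Let $i$ and $j$ be the smallest and largest of their indices. Then $Rb_h<2^{i-1}$, because $g\le h<t_i$. Also $RV_h\ge2^{j-1}$, because node $h$ sees hop $t_j$. Hence $V_h/b_h\ge2^{r-1}\ge r$.

Since $rR\le LR\le R^2\le\kappa$, (3) gives

$$1/p_h\ge1+rR/\kappa\ge2^{rR/\kappa}.$$

Multiplying over $h$ yields $X_{t_k-1}\le2^{-k\theta}$. By Lemma 3(b), the hops of level $k$ contribute at most $(2^k/R)\,2^{-k\theta}(2\kappa/R)$ to $P$. This also holds for $k=0$, so

$$P\le1+\frac{2\kappa}{R^2}\sum_{k=0}^L2^{k(1-\theta)}.$$

If $\theta\ge4/3$, the sum is at most $(1-2^{-1/3})^{-1}<5$. Otherwise, it is at most $\sum_{k=0}^L2^{k(1-\theta/2)}\le5(2R)^{1-\theta/2}$. Therefore

$$P\le1+\frac{10\kappa}{R^2}+\frac{20\kappa}{R^{1+\theta/2}}.\tag{11}$$

From $w\ge2$, $z>1$ and (1),

$$\theta\ge\frac{wR}{2\kappa}\ge\frac{24z}{1+z}\cdot\frac{\ln(2+z)}{\ln\kappa}\ge\frac{12\ln(2+z)}{\ln\kappa}.$$

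As $R\ge\kappa^{1/3}$ and $R\ge\sqrt\kappa/(1+z)$, we obtain $\kappa/R^2\le R$ and $R^{\theta/2}\ge(2+z)^2\ge\kappa/R^2$. Thus (11) gives $P\le1+30R$, and (6) gives the ratio $O(F)$.

*Part (d).* Put $R=(y^2/\ln y)^{1/3}$. By (a), we may assume that $R<\sqrt\kappa$ and that $\kappa$ exceeds a suitable absolute constant. Since $\ln y\le2y^{1/3}$, we then have $y<2\kappa^{9/10}$, and so $w>\kappa^{1/10}/2$. With $v=(w-1)/2$, it follows that $v\ge w/4$ and $\kappa2^{-v}\le1$.

Scale the capacities so that $V_1=1$. All budgets are then at least $R$. If $T\le R$, Lemma 3(a) gives $P\le T$ and we are done. Assume $T>R$.

Let $L=\lfloor\log_2R\rfloor+1$. For $0\le k<L$, let $t_k$ be the first $j$ with $T_j>2^k$. It exists and exceeds $w$. Put $W_k=\{t_k-w+1,\dots,t_k-1\}$. All budgets are at least $2^k\ge T_{t_k-1}$, and every $h\in W_k$ has $\sigma_h\ge R2^k$. Hence

$$\sum_{h<t_k}\ell_h\le2^k,\qquad\sum_{k:\,h\in W_k}R2^k\le2\sigma_h.\tag{12}$$

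Let $t=t_{L-1}$ and $x=X_{t-1}$. By (12) and Lemma 3(b),

$$P/T\le1+2\kappa x/R.\tag{13}$$

If at least $v$ hops before $t$ have $p_h\le1/2$, then $x\le2^{-v}$ and $P/T\le3$.

Otherwise, each set $W_k'=\{h\in W_k:p_h>1/2\}$ has at least $v$ elements. For such a hop, $1-p_h<p_h$, so (3) gives

$$\frac1{X_h}-\frac1{X_{h-1}}=\frac{1-p_h}{X_h}\ge\frac{\sigma_h}{\kappa\ell_h}.$$

Sum over the union of the sets $W_k'$. By (12) and the Cauchy–Schwarz inequality,

$$\frac1x\ge\frac R{2\kappa}\sum_{k=0}^{L-1}2^k\sum_{h\in W_k'}\frac1{\ell_h}\ge\frac{RLv^2}{2\kappa}.$$

Since $R^3\ge y$, we have $L\ge\frac13\ln y$. Substituting in (13) gives

$$\frac PT\le1+\frac{4\kappa^2}{R^2Lv^2}\le1+\frac{192y^2}{R^2\ln y}=1+192R.$$

The claim follows from (6).

## APPENDIX C
## PROOF OF THEOREM 2

Every ratio is at least 1, so in each part we may assume that the claimed expression exceeds any fixed constant.

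*Part (a).* Apply Lemma 6 with $u=0$, $A=1$ and $q=2$. Let $H=M$ be the largest power of two not exceeding $\min\{N-2,\sqrt\kappa\}$. Then $E=0$ and $\rho_{\rm U}\ge M/36$.

*Part (b).* Apply Lemma 5 with $M=\lfloor\min\{\sqrt{N-2},\kappa^{1/3}\}\rfloor$.

In the remaining parts we choose $H=\lfloor\kappa/M\rfloor$ and ensure that

$$M\ge4,\qquad wAM\le\kappa/2.\tag{14}$$

These conditions imply (8) when $N\ge\kappa$. The first three inequalities are immediate. For the last, $L\le AM/2$ gives $uL\le\kappa/4$, while $H\le\kappa/4$ and $\kappa\ge8$.

*Part (c).* Write $F=\kappa^{1/3}+f$. By (b), it suffices to prove $\rho_{\rm D}=\Omega(f)$, and we may assume $f\ge16$. For $w\le\kappa$ we have $2+z\le\kappa^2$, so

$$wf=\kappa\cdot\frac z{1+z}\cdot\frac{\ln(2+z)}{\ln\kappa}\le2\kappa.$$

As a function of real $w$, $f$ is decreasing and is at most 2 at $w=\kappa$. Hence $w<\kappa$ in our case.

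Take $A=1$ and $q=2$, and let $M$ be the largest power of two not exceeding $f/4$. Then (14) holds. Since $M\le\sqrt\kappa$, we have $L\le\ln\kappa$. Thus $E\le\frac14\ln(2+z)$ and $e^E\le2(1+z)$.

The inequality $\ln^2(2+z)\le1+z$ gives $\kappa/f^2\ge1+z$. Therefore

$$He^{-E}\ge\frac{2\kappa}f\cdot\frac1{2(1+z)}\ge f.$$

Lemma 6 yields $\rho_{\rm D}\ge f/288$.

*Part (d).* Assume $G\ge16$. Then $y\ge4$, and so $w/\kappa\le2/y$. Let $M$ be the largest power of two not exceeding $G/4$. Let $q=\lfloor\kappa/M^2\rfloor$, and let $A$ be the least power of two that is at least $\max\{1,w/q\}$.

Then $q\ge16$, $H\ge qM$, $u\le qA$ and $A\le\max\{1,8M^2/y\}$. Since $M^3\le y^2/(64\ln y)$,

$$AM\le\max\Big\{\frac{y^{2/3}}4,\ \frac y{8\ln y}\Big\}\le\frac y4.$$

Thus (14) holds and $L\le\frac32\ln y$. Using $\ln y\le(3/e)y^{1/3}$, we get

$$E\le\frac{3\ln y}y\,AM\le\max\Big\{\frac{3\ln y}{4y^{1/3}},\ \frac38\Big\}\le1.$$

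Lemma 6 yields $\rho_{\rm U}\ge M/36\ge G/288$.

## APPENDIX D
## PROOF OF PROPOSITION 1

Let $d=\lceil\log_2\kappa\rceil+1$. For each parameter choice in parts (b)–(d) of Appendix C, we show that the ratio $\rho$ is $\Omega(M/d^2)$. We may assume that $\kappa$ is large and that $M\ge d$. In all three cases, $M\le\sqrt\kappa$.

Modify the networks of Lemmas 5 and 6 as follows.

- Replace the gate by $d$ *gate hops* with capacities $(1,1/M)$.
- For type U, replace hop 1 by $\lfloor\log_2q\rfloor$ hops with capacities $(1,1)$. Every allocation leaves a piece of size at least $1/q$, and even splits leave pieces of size at most $2/q$.
- For type D, where $q=2$, replace hop 1 by $d$ lopsided hops of weight 1.

At most $2d+\kappa/2\le\kappa$ hops precede the padding. Split evenly on the gate hops and the $(1,1)$ hops, and use channel 1 elsewhere. The pieces leaving the gate hops have size at most $1/(qH)$, and the hops up to that point contribute $O(d)$ to $P$. Hence $T=O(M)$, as before.

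For type U, the proof of Lemma 4 introduces only two-channel hops, so the lemma still applies. The prefix estimate in Lemma 6 becomes $T_j\le1+d+4A\lambda$. Thus (9) holds with an additional factor $O(d)$.

For type D, replace every hop invisible to node $h$ by two channels of capacity $Z\to\infty$. The proportional allocation halves the pieces on each of the first $h-1$ hops. The argument of Lemma 4 then gives

$$s_h\le\rho\big(2V_h+2^{1-h}S_h\big),\qquad S_h\triangleq\sum_{g=h}^{h^+}b_g.$$

A non-padding hop has $V_h\ge1/2$, so $S_h\le\kappa V_h+1/2\le2\kappa V_h$. For $h>d$, this restores $s_h\le3\rho V_h$, and the bounds on $V_h$ are unchanged.

For $h\le d$, we have $V_h\le1$ and $S_h=O(\kappa/M)$. Indeed, $S_h\le w$ in the staircase network, and $S_h\le2d+M^2+1$ in the flat network. Therefore

$$\sum_{h\le d}(1-p_h)\le\frac\rho\kappa\big(2d+O(\kappa/M)\big)=O(\rho/M).$$

Now suppose $\rho\le cM/d^2$ for a sufficiently small absolute constant $c$. For either type, a piece of size at least $1/q$ enters the gate hops. The sum of $1-p_h$ over the gate hops is $O(\rho d^2/M)$, hence at most $1/4$. On all later lopsided hops, the bounds on $1-p_h$ from Lemmas 5 and 6 hold unchanged.

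The lower bounds on $\tau$ in those lemmas therefore remain valid. With the chosen parameters, they give $\tau=\Omega(M^2)$, so $\rho=\Omega(M)$. In either case, $\rho=\Omega(M/d^2)$.
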